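# Soft MLR: From the Fit to Random Labels to a Predictor, with 1+ε Times the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The MLR loss of Lounici, Meziani and Riu compares how well a model fits true labels and permuted labels. They related it to the risk for Ridge regression with orthogonal design. We replace the average over random labels by a log-mean-exp. The resulting population quantity, the **soft MLR loss**, can be converted into predictive accuracy for *any* bounded statistic, such as the clipped training loss of a deep network. The conversion evaluates the statistic polynomially many times and returns a new predictor.

Let $R$ be the soft MLR loss, shifted by a constant that does not depend on the statistic. In fixed-design regression with unit Gaussian noise, data with $1+\varepsilon$ times the precision give squared error at most $(1+1/\varepsilon)(2R+1)$. With random design and finitely many labels, a statistic of $m$ examples gives a predictor of squared Hellinger risk at most $(2R+1)/k$ from $m+k$ examples, for $k\le m$.

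We also prove that polynomial-time testing at an exponentially small level and polynomial-time weak learning have **exactly the same threshold**. This holds for the signal strength in Gaussian additive models, and for the sample size in classification with access to unlabeled inputs.

## 1. Introduction

Random labels are a standard probe of memorization (Zhang et al., 2017). Lounici et al. (2022) went further with AdaCap, whose **MLR** loss subtracts the training loss on permuted labels from the training loss on true labels. Their premise is that a procedure which finds structure in real labels, and none in noise, has learned something that generalizes.

For a general training algorithm this cannot hold literally, since the algorithm could recognize real labels and then memorize them. The meaningful question is whether its behavior can always be **converted** into a good predictor, in polynomial time and without much more data.

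Without the time limit, the answer is classical. The exponentiated fit defines a probability model for the whole dataset (Shtarkov, 1987). The sequential predictions of that model have average risk bounded by its redundancy (Barron, 1987; Yang & Barron, 1999). Computing them requires sums over exponentially many labelings.

Published efficient conversions need either structure or much more data. Cover (1965) treats statistics that are stable under a change of one label; see also Cesa-Bianchi & Shamir (2011) and Rakhlin & Sridharan (2016). Sample-preserving reductions such as that of Micciancio & Mol (2011) use the algebra of a specific problem.

The closest work is *learning by refuting* (Vadhan, 2017; Kothari & Livni, 2018; Li et al., 2026), together with the characterization of pseudoentropy by Vadhan & Zheng (2012). These reductions have polynomial losses. Kothari and Livni turn a test on $m$ examples into a learner on order $m^3$ examples, and Daskalakis & Golowich (2024) obtain a cubic bound from a consistency oracle. In high-dimensional models, learning often becomes possible at a critical sample size. There, even a constant-factor loss hides the threshold.

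We give a conversion that needs only $1+\varepsilon$ times the data and assumes no stability or optimality of the training algorithm. Unlike learning by refuting, it concerns one distribution at a time. It uses the probability of fitting random labels on the exponential scale, and Proposition 4.2 shows that the mean fit would not suffice.

The method gradually replaces true data by synthetic data that keep the fit high. The synthetic data leak information about the true data that remain. The main observation is that **removing true data recovers this leak**, so that one free energy controls both optimization and overfitting.

Several ingredients are borrowed:

- entropy decay along Gibbs updates that need not mix (Liu et al., 2024);
- information bounds on adaptive bias (Russo & Zou, 2016);
- conditional importance resampling (Andrieu et al., 2010);
- Gaussian sample cloning (Nemirovski, 2000);
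- the entropy cost of a drift (Föllmer, 1985).

## 2. The soft MLR loss

**Setting.** Let $\mathbf P$ be the law of a dataset with true labels and $\mathbf Q$ its law with random labels. We study two models.

- *Fixed design.* A dataset is a vector in $\mathbb R^n$, with $\mathbf P=N(\theta,I)$ and $\mathbf Q=N(0,I)$. A bound $\|\theta\|\le b$ is known.
- *Random design.* Examples $Z=(X,Y)$ have an unknown law $P$. Inputs lie in a standard Borel space and labels in a finite set $\mathcal Y$ with $|\mathcal Y|\ge2$. Random labels follow a known law $\nu$ of full support, and $\kappa=1/\min_y\nu(y)$. With $Q=P_X\otimes\nu$, we set $\mathbf P=P^m$ and $\mathbf Q=Q^m$.

A **fit** is a measurable, possibly randomized, map $\Phi$ from datasets to $[0,B]$, where $B\ge1$. An example is the decrease in training loss achieved by any training algorithm, clipped to this range. One evaluation of $\Phi$ is a *call*.

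**Random labels.** The mean MLR loss corresponds to $\mathbb E_{\mathbf Q}\Phi-\mathbb E_{\mathbf P}\Phi$. We define

$$
\mathrm{sMLR}=\log\mathbb E_{\mathbf Q}\,e^{\Phi}-\mathbb E_{\mathbf P}\Phi,
\qquad
R=\mathrm{sMLR}+\mathrm{KL}(\mathbf P\|\mathbf Q).
\tag{1}
$$

For deterministic $\Phi$, the quantity $R$ is the redundancy $\mathrm{KL}(\mathbf P\|\mathbf Q_\Phi)$ of the model $\mathbf Q_\Phi\propto e^\Phi\mathbf Q$.

Suppose a test accepts with probability at least $\gamma$ under $\mathbf P$ and at most $e^{-B}$ under $\mathbf Q$. Then $\Phi=B\,\mathbf 1\{\text{accept}\}$ satisfies

$$
-\mathrm{sMLR}\ge\gamma B-\log2. \tag{2}
$$

Permutation tests are included, because $\mathbf Q$ is invariant under permutations of the labels.

**The estimator for fixed design.** Fix $p\in(0,1)$ and suppose we observe $Y\sim N(\theta,pI)$. This amounts to $1/p$ times the data that $\Phi$ expects. Every $\zeta$ below is a fresh standard Gaussian vector.

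Take integers $T<N$ and $N'$, and let $h=1/N$. Split $Y$ into the pieces

$$
\Delta_k=hY+\sqrt{ph}\,(\zeta_k-\bar\zeta),\qquad k=1,\dots,N,
$$

where $\bar\zeta$ is the average of the $\zeta_k$. These pieces are i.i.d. $N(h\theta,phI)$. Put $\sigma_k^2=(1-p)(1-kh)$. For $k=1,\dots,T$:

a) set $w_k=\sum_{j<k}e_j+\sum_{j>k}\Delta_j$;

b) let $g_k$ be the average of $N'$ copies of $\Phi(w_k+\sigma_k\zeta)\,\zeta/\sigma_k$;

c) replace $\Delta_k$ by the synthetic piece $e_k=hg_k+\sqrt h\,\zeta$.

Return $\hat\theta=h\sum_{k\le T}g_k$.

**Theorem 2.1.** *One can choose $T,N,N'$ polynomial in $n,b,B,1/p$ and $1/(1-p)$ so that, for every fit $\Phi$ and every $\|\theta\|\le b$,*

$$
\|\mathbb E\hat\theta-\theta\|^2+(1-p)\,\mathbb E\|\hat\theta-\mathbb E\hat\theta\|^2\le2R+1. \tag{3}
$$

*In particular,*

$$
\mathbb E\|\hat\theta-\theta\|^2\le\frac{2R+1}{1-p},
\qquad
\mathbb E\|(1-p)\hat\theta-\theta\|^2\le\|\theta\|^2+(1-p)(2\,\mathrm{sMLR}+1).
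\tag{4}
$$

The proof is in Appendix A. The first bound in (4) is useful when the fit captures most of the signal. The second beats the zero estimator as soon as $\mathrm{sMLR}<-1/2$, however close $p$ is to one.

## 3. The relabeling scheme for out-of-sample prediction

**The scheme.** In the random design model we maintain a list $u$ of $\ell<m$ examples, initially empty. We also keep a *pool*, which initially holds the $n>m$ training examples. One step goes as follows.

a) Take the first example $Z$ out of the pool.

b) Draw $N$ independent uniform ordered tuples $T_1,\dots,T_N$, each made of $m-\ell-1$ distinct members of the remaining pool. Draw a seed for each if $\Phi$ is randomized. Set

$$
\hat\varphi(z)=\frac1N\sum_{i=1}^N\Phi(u,z,T_i).
$$

c) Toss a coin. With probability $1-p$, discard $Z$. With probability $p$, append a substitute $\hat Z$ to $u$.

**Strong signals.** *Rule A* keeps the input $X$ of $Z$ and draws a new label from $g(\cdot|X)$, where

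$$
g(y|x)\propto\nu(y)\,e^{\hat\varphi(x,y)}.
$$

This $g$ is also a predictor at new inputs. We measure its risk by

$$
\mathcal H(g)=\mathbb E_X\Big[1-\Big(\sum_y\sqrt{P(y|X)\,g(y|X)}\Big)^2\Big].
$$

This lies between the squared Hellinger risk and twice that risk. For noiseless labels, it is the probability that a label drawn from $g$ is wrong.

**Theorem 3.1.** *Let $n=m+k$ with $1\le k\le m$. Run $k$ steps with Rule A, $p=1/2$ and $N=\lceil B^2k^2|\mathcal Y|\rceil$. Let $\hat g$ be the predictor of a uniformly chosen step. For every $P$ and every fit $\Phi$,*

$$
\mathbb E\,\mathcal H(\hat g)\le\frac{2R+1}{k}.
$$

**Weak signals.** Near a learning threshold, $R$ is of order $m$ and Theorem 3.1 is uninformative. We then measure the improvement in log-loss over $\nu$:

$$
\mathrm{gain}(g)=\mathbb E_P\log\frac{g(Y|X)}{\nu(Y)}.
$$

*Rule B* uses unlabeled inputs. It places $Z$ at a uniform position among $M-1$ fresh examples drawn from $Q$. It then selects one of the $M$ examples with probability proportional to $e^{\hat\varphi}$.

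Run the scheme until $\ell=m$ or the pool has exactly $m-\ell$ members. Put

$$
\alpha=\frac1{1-p},\qquad c_p=(1-p)\,\kappa^{-p/(1-p)}.
$$

For each appending step and each $a$ in a grid $\mathcal G$, form the predictor

$$
g_a(y|x)\propto\nu(y)\exp\big(c_p\,r_a(x,y)^p/p\big),
\qquad r_a=\min\{e^{\hat\varphi-a},\kappa^\alpha\}. \tag{5}
$$

Finally, put the uniform prior on these predictors and $\nu$, and take $v$ further labeled examples. Let $\hat g$ be the Bayes predictor after the first $i$ of them, with $i$ uniform on $\{0,\dots,v-1\}$.

**Theorem 3.2.** *Let $p\in(0,1)$, $n>m$ and $v\ge1$. One can choose $M,N,|\mathcal G|$ polynomial in $m,B,\kappa^\alpha$ and $1/p$ so that, for every $P$ and every fit $\Phi$,*

$$
\mathbb E\,\mathrm{gain}(\hat g)\ge
c_p\left(\frac{-\mathrm{sMLR}-1}{m}-\Pr\{\mathrm{Bin}(n-1,p)<m\}\log\kappa\right)-\frac{\log H}{v},
$$

*where $H=5m^2\kappa^\alpha(B+\alpha\log\kappa)$. The procedure uses $n+v$ labeled examples and at most $mM$ unlabeled inputs.*

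Both theorems are proved in Appendix B.

**Comments.**

- Fix $p$ and $\kappa$, let $B$ be polynomial in $m$, and suppose $J=-\mathrm{sMLR}\gg\log m$. Theorem 3.2 then gives gain at least $(1-o(1))\,c_pJ/m$ from $(1+o(1))\,m/p$ labels. The factor $c_p$ is positive for every $p<1$ and tends to one as $p\to0$.
- If $\Phi$ is sub-Gaussian under $\mathbf Q$ with variance proxy $\tau^2$, then sMLR exceeds the mean MLR loss by at most $\tau^2/2$.
- The log-mean-exp in (1) may be hard to estimate. None of the algorithms needs its value.
- $R$ gives an upper bound on the risk, and the bound can be loose. Take the unclipped penalized Ridge fit with an orthogonal design of rank $r$ whose range contains $\theta$. The best value of $2R$ is then $r\log(1+\|\theta\|^2/r)$, which carries the usual logarithmic factor of redundancy bounds.

## 4. Testing and learning have the same threshold

Consider families of problems indexed by $d$, with a scale $s=s_d\to\infty$ that is polynomially bounded. *Efficient* means time polynomial in $d$, with real arithmetic. For $\lambda>0$, data *at strength $\lambda$* means the following.

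- *Fixed design.* We observe $N(\lambda\theta,I)$, where $\|\theta\|^2=s$ and the dimension is polynomial. Spiked matrix and tensor models with signals of fixed norm are examples.
- *Random design.* We observe $\lceil\lambda s\rceil$ labeled examples and may draw unlabeled inputs. The set $\mathcal Y$ and the law $\nu$ are fixed.

Call $\lambda$ **testable** if, for some $c>0$ and all large $d$, an efficient test accepts true data with probability at least $c$ and random labels with probability at most $e^{-cs}$.

Call $\lambda$ **learnable** if, for some $c>0$ and all large $d$, an efficient procedure achieves $\mathbb E\|\hat\theta-\theta\|^2\le(1-c)s$ in the first model, or $\mathbb E\,\mathrm{gain}(\hat g)\ge c$ in the second.

Power and accuracy may both be required for every member of the family, or both on average over a prior. The bound $e^{-cs}$ is required for every member.

**Corollary 4.1.** *In both models,*

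$$
\inf\{\lambda:\lambda\text{ is testable}\}=\inf\{\lambda:\lambda\text{ is learnable}\}.
$$

Learning implies testing by a hold-out argument, of the kind used by Ding et al. (2025) for block models. The new part is the converse at the same threshold. Detection can be easier than recovery in Gaussian models (Schramm & Wein, 2022). The corollary shows that, strictly below the recovery threshold, efficient detection cannot reach an exponentially small level.

The next result shows that two features of our theorems are necessary. Labels are binary and $\nu$ is uniform.

**Proposition 4.2.**

*(a) Consider any procedure that uses $n<m$ labeled examples, unlimited unlabeled inputs and at most $T$ calls, including calls made when predicting. There are $P$ and $\Phi$, with $B\le m$ and $R\le2$, for which its expected gain is at most $m^{-2}+2T\,2^{n-m}$.*

*(b) Let $m\ge64$ be a multiple of $8$. There is a fit with $B=m$ such that, for any learner using $n$ labeled examples, some $P$ has mean MLR loss at most $-m/2$ while the learner's expected gain is at most $32n/m^2$.*

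So a general efficient conversion needs at least $m-O(\log m)$ labels, and the log-mean-exp cannot be replaced by a mean. The proofs are in Appendix C.

## 5. Conclusion

Fitting true labels better than random ones, measured by the soft MLR loss, can be converted into prediction for any bounded fit in the two models studied here. The extra data can be an arbitrarily small fixed fraction of the original amount, which makes the thresholds for testing and learning coincide.

We do not know whether the factors $1/(1-p)$, $1/k$ and $c_p$ are optimal, or whether Theorem 3.2 needs unlabeled inputs. The number of refits is polynomial but large, and we make no practical claim for the algorithms.

## A. Proof of Theorem 2.1

All proofs use the Donsker–Varadhan inequality

$$
\mathbb E_\pi f-\mathrm{KL}(\pi\|\pi_0)\le\log\mathbb E_{\pi_0}e^f, \tag{DV}
$$

which is an equality for $\pi\propto e^f\pi_0$. If $\Phi$ is randomized, the analysis uses its mean over the seed. By Jensen's inequality this can only decrease sMLR.

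**Notation.** Write $T=(1-\beta)N$ and $\sigma^2=(1-p)\beta$, and let

$$
F_k(w)=\mathbb E\,\Phi(w+\sigma_k\zeta).
$$

For $k\le T$ we have $\sigma_k\ge\sigma$, so the directional derivatives of $F_k$ of orders one to three are bounded by $3B/\sigma^3$. Given $w_k$, the vector $g_k$ has mean $\nabla F_k(w_k)$ and total variance at most $V=B^2n/(\sigma^2N')$.

Set $\mu=\mathbb E\hat\theta$, so that $\|\mu\|\le B/\sigma$. The letter $C$ denotes polynomials in $n,b,B,1/\sigma$ that do not depend on $N$ or $N'$. In particular $\mathbb E\|g_k\|^3\le C$.

**Free energy.** Let $P_\theta=N(h\theta,phI)$, and let $\mathcal L_k$ be the law of $(e_1,\dots,e_k,\Delta_{k+1},\dots,\Delta_N)$. Define

$$
\mathcal F_k=\mathbb E F_k\Big(\sum_{j\le k}e_j+\sum_{j>k}\Delta_j\Big)
-\mathrm{KL}\big(\mathcal L_k\,\big\|\,N(0,hI)^{\otimes k}\otimes P_\theta^{\otimes(N-k)}\big).
$$

Then $\mathcal F_0=\mathbb E_{\mathbf P}\Phi$.

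At $k=T$, replacing $P_\theta$ by $P_0$ in the reference law adds $\beta\|\theta\|^2/(2p)$ to the divergence, because each $\Delta_j$ has law $P_\theta$. Under the new reference law, the argument of $\Phi$ is centered Gaussian with variance $(1-\beta)+p\beta+(1-p)\beta=1$. So (DV) and Jensen's inequality give

$$
\mathcal F_T-\mathcal F_0\le\mathrm{sMLR}+\frac{\beta b^2}{2p}. \tag{6}
$$

**One step.** Condition on $(e_{<k},\Delta_{>k})$, which determines $w=w_k$. Let $\pi$ be the conditional law of $\Delta_k$.

By the chain rule, step $k$ removes $\mathbb E\,\mathrm{KL}(\pi\|P_\theta)$ from the divergence. By convexity, it adds at most $h\,\mathbb E\|g_k\|^2/2$. Since $\mathbb E\langle\mu,\Delta_k-h\theta\rangle=0$, applying (DV) to $\pi$ yields

$$
\mathcal F_k-\mathcal F_{k-1}\ge
\mathbb E\Big[F_k(w+e_k)-F_k(w)-\tfrac h2\|g_k\|^2-\log\mathbb E_\zeta e^{U}\Big], \tag{7}
$$

where

$$
U=F_{k-1}(w+h\theta+\sqrt{ph}\,\zeta)-F_k(w)-\sqrt{ph}\,\langle\mu,\zeta\rangle .
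$$

Put $G=\nabla F_k(w)$ and $L=\operatorname{tr}\nabla^2F_k(w)$. Note that $F_{k-1}$ is $F_k$ smoothed with variance $(1-p)h$. Taylor's formula gives the following identities, each up to an error $Ch^{3/2}$:

$$
\begin{aligned}
\mathbb E[F_k(w+e_k)-F_k(w)\mid w]&=h\|G\|^2+hL/2,\\
\mathbb E_\zeta U&=h\langle G,\theta\rangle+hL/2,\\
\mathbb E_\zeta U^2&=ph\|G-\mu\|^2.
\end{aligned}
$$

Also $|U|\le C\sqrt h\,(1+\|\zeta\|)$, so $\mathbb E_\zeta|U|^3e^{|U|}\le Ch^{3/2}$ once $h\le1/C$. Insert these estimates in (7), using

$$
\log\mathbb Ee^U\le\mathbb EU+\tfrac12\mathbb EU^2+\mathbb E|U|^3e^{|U|}.
$$

The terms in $L$ cancel, which leaves

$$
\mathcal F_k-\mathcal F_{k-1}\ge
h\,\mathbb E\Big[\|G\|^2-\tfrac12\|g_k\|^2-\langle G,\theta\rangle-\tfrac p2\|G-\mu\|^2\Big]-Ch^{3/2}.
$$

We have $\mathbb E\|G\|^2\ge\mathbb E\|g_k\|^2-V$ and $\mathbb E\|G-\mu\|^2\le\mathbb E\|g_k-\mu\|^2$. With $\Psi(x)=\|x-\theta\|^2-p\|x-\mu\|^2$, it follows that

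$$
\mathcal F_k-\mathcal F_{k-1}\ge\tfrac h2\big(\mathbb E\Psi(g_k)-\|\theta\|^2\big)-hV-Ch^{3/2}. \tag{8}
$$

**Summation.** The function $\Psi$ is convex and $\Psi(0)\le\|\theta\|^2$. The estimator $\hat\theta$ is the average of $g_1,\dots,g_T$ and $N-T$ zeros. Summing (8) and using (6) gives

$$
\mathbb E\Psi(\hat\theta)\le\|\theta\|^2+2\,\mathrm{sMLR}+\frac{\beta b^2}{p}+2V+2C\sqrt h .
$$

Choose an integer $1/\beta\ge2$, then $N'$, then a multiple $N$ of $1/\beta$, so that each of the last three terms is at most $1/3$. All three choices are polynomial. The left side equals the left side of (3), and $\|\theta\|^2+2\,\mathrm{sMLR}=2R$. This proves (3) and the first bound in (4).

For the second bound, convexity gives

$$
\|(1-p)\mu-\theta\|^2\le(1-p)\|\mu-\theta\|^2+p\|\theta\|^2.
$$

By (3), the risk of $(1-p)\hat\theta$ is therefore at most $(1-p)(2R+1)+p\|\theta\|^2$, which is the stated bound. ∎

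## B. Proofs of Theorems 3.1 and 3.2

Let $t=dP/dQ\le\kappa$ and $I=\mathrm{KL}(P\|Q)\le\log\kappa$. Condition on the coins tossed so far. Let $\mathcal L$ be the law of the pair formed by $u$ and the pool. Let $S$ be $u$ followed by the first $m-\ell$ members of the pool. Define

$$
\mathcal F=\mathbb E\,\Phi(S)-\mathrm{KL}\big(\mathcal L\,\big\|\,Q^{\ell}\otimes P^{|\mathrm{pool}|}\big).
$$

Initially $\mathcal F=\mathbb E_{\mathbf P}\Phi$.

Within a step, let $W$ consist of $u$ and the pool without $Z$. Let $\pi$ be the law of $Z$ given $W$, and $\hat\pi$ the law of $\hat Z$ given $(W,\hat\varphi)$. Under either rule, $\hat Z$ is selected from $M$ candidates that are drawn without using the tuples or the seeds. For Rule A, $M=|\mathcal Y|$.

We use two lemmas, proved in Sections B.3 and B.4.

**Lemma B.1.** *At all times, $\mathcal F\le\log\mathbb E_{\mathbf Q}e^\Phi+(m-\ell)I$. Averaged over its coin, a step increases $\mathcal F$ by at least $\mathbb E\Gamma-\frac{pB}2\sqrt{M/N}$, where*

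$$
\Gamma=\mathrm{KL}(\pi\|P)+p\big(\mathbb E_{\hat\pi}\hat\varphi-\mathrm{KL}(\hat\pi\|Q)-\mathbb E_\pi\hat\varphi\big).
$$

**Lemma B.2.** *For bounded $r\ge0$, the predictor $g\propto\nu\exp(c_pr^p/p)$ satisfies $\mathrm{gain}(g)\ge c_pD(r)$, where*

$$
D(r)=\mathbb E_Q\big[t\,r^p/p-r\big]-\frac{1-p}{p}.
$$

### B.1. Proof of Theorem 3.1

Under Rule A we have $\hat\pi=\pi_X\otimes g$, and $\hat\varphi-\log(g/\nu)$ depends only on $x$. Hence

$$
\Gamma=\mathrm{KL}(\pi\|P)-\tfrac12\mathrm{KL}(\pi_X\|P_X)-\tfrac12\mathbb E_\pi\log(g/\nu).
$$

Let $A(x)=\sum_y\sqrt{P(y|x)g(y|x)}$. Write $\pi_x$ and $P_x$ for the conditional laws of the label. Apply the chain rule, then (DV) to the label, then (DV) to the input:

$$
\begin{aligned}
\Gamma+\tfrac12\mathbb E_\pi\log t
&=\tfrac12\mathrm{KL}(\pi_X\|P_X)+\mathbb E_{x\sim\pi_X}\Big[\mathrm{KL}(\pi_x\|P_x)-\tfrac12\mathbb E_{\pi_x}\log\frac{g(\cdot|x)}{P_x}\Big]\\
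&\ge\tfrac12\mathrm{KL}(\pi_X\|P_X)-\mathbb E_{\pi_X}\log A\\
&\ge-\tfrac12\log\mathbb E_{P_X}A^2\;\ge\;\tfrac12\mathcal H(g).
\end{aligned}
$$

Since $Z$ has marginal law $P$, the expectation of $\mathbb E_\pi\log t$ is $I$.

By Lemma B.1, the quantity $\log\mathbb E_{\mathbf Q}e^\Phi+(m-\ell)I-\mathcal F$ is nonnegative, and it starts at $R$ or below. In each step $\ell$ increases by $1/2$ on average. The quantity therefore decreases in expectation by at least $\frac12\mathbb E\mathcal H(g)-\frac1{4k}$.

Summing over the $k$ steps gives $\frac k2\,\mathbb E\mathcal H(\hat g)\le R+\frac14$. ∎

### B.2. Proof of Theorem 3.2

Let $\mathcal G$ be the grid of mesh $\delta=1/(3m\kappa^\alpha)$ in $[-\alpha\log\kappa,B]$ that starts at the left endpoint. Take

$$
M=\lceil9m^2\kappa^{2\alpha}|\mathcal G|/p^2\rceil,\qquad N=\lceil9m^2B^2M\rceil.
$$

**A lower bound on $\Gamma$.** Fix $W$ and $\hat\varphi$. Let $C_1,\dots,C_M$ be the candidates, with $Z$ at position $*$ and $\hat Z$ at position $\hat\jmath$. Subscripts denote evaluation at a candidate, and bars denote averages over the candidates. Put

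$$
w=d\pi/dQ,\qquad \rho_j=e^{\hat\varphi_j}\big/\overline{e^{\hat\varphi}},\qquad A=\overline{t\rho^p}.
$$

The list of candidates has density $\bar w$ with respect to $Q^M$. Given the list, $*=j$ has probability $w_j/(M\bar w)$, and $\hat\jmath=j$ has probability $\rho_j/M$.

Data processing for the map $(C,\hat\jmath)\mapsto C_{\hat\jmath}$ gives

$$
\mathrm{KL}(\hat\pi\|Q)\le\mathbb E\log\bar w+\mathbb E\log\rho_{\hat\jmath}.
$$

Moreover, $\mathbb E_{\hat\pi}\hat\varphi-\mathbb E_\pi\hat\varphi=\mathbb E\log\rho_{\hat\jmath}-\mathbb E\log\rho_*$. Apply Jensen's inequality first to $*$ given the list, and then to the list:

$$
\Gamma\ge\mathbb E\log\frac{w_*}{t_*\,\rho_*^p\,\bar w^{\,p}}
\ge(1-p)\,\mathbb E\log\frac{\bar w}{A^\alpha}
\ge-(1-p)\log\mathbb E_{Q^M}A^\alpha. \tag{9}
$$

**An upper bound on $A$.** Since $\bar\rho=1$, we have $A\le\kappa$. Suppose $A>1$ and set $r_j=A^\alpha\rho_j$. Then $r_j=e^{\hat\varphi_j-a}$ for some $a\in[-\alpha\log\kappa,B]$, and

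$$
\overline{t\,r^p/p-r}=\frac{1-p}{p}\,A^\alpha.
$$

The map $r\mapsto t\,r^p/p-r$ decreases for $r\ge t^\alpha$. Truncating $r$ at $\kappa^\alpha$ can therefore only increase the left side.

The function $f_a=t\,r_a^p/p-r_a$ is $\kappa^\alpha$-Lipschitz in $a$ and satisfies $|f_a|\le\kappa^\alpha/p$. Put $D^*=\max\{0,\max_{a\in\mathcal G}D(r_a)\}$. Whether or not $A>1$,

$$
A^\alpha\le1+\frac p{1-p}\Big(D^*+\kappa^\alpha\delta+\max_{a\in\mathcal G}\big|\bar f_a-\mathbb E_Qf_a\big|\Big).
$$

Under $Q^M$, the last maximum has mean at most $(\kappa^\alpha/p)\sqrt{|\mathcal G|/M}\le1/(3m)$. By (9) and Lemma B.1, each step decreases $\mathcal F$ by at most $p(\mathbb ED^*+1/m)$ on average.

**Summation.** The coin of a step is independent of that step's $D^*$, and there are at most $m$ appending steps. Let $D_{\max}$ be the largest $D^*$ over these steps, or zero if there are none. The total expected decrease of $\mathcal F$ is at most $m\,\mathbb ED_{\max}+1$.

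The scheme ends with $\ell<m$ only if $n-m$ discards occur before the $m$-th appending step. This has probability $\Pr\{\mathrm{Bin}(n-1,p)<m\}$. The first claim of Lemma B.1 now gives

$$
-\mathrm{sMLR}\le m\,\mathbb ED_{\max}+1+m\Pr\{\mathrm{Bin}(n-1,p)<m\}\log\kappa .
$$

By Lemma B.2, either $\nu$ or one of the predictors (5) has gain at least $c_pD_{\max}$. There are at most $m|\mathcal G|+1\le H$ predictors in all.

On the $v$ further examples, the product of the successive Bayes predictions equals the prior average of the likelihoods. It is therefore at least $1/H$ times each likelihood. Taking logarithms and expectations, and dividing by $v$, gives

$$
\mathbb E\,\mathrm{gain}(\hat g)\ge c_p\,\mathbb ED_{\max}-\frac{\log H}v. \qquad ∎
$$

### B.3. Proof of Lemma B.1

Given the coins, each member of the pool has law $P$. Marginalizing and changing the reference law gives

$$
\mathrm{KL}(\mathrm{law}(S)\|Q^m)\le\mathrm{KL}\big(\mathcal L\,\|\,Q^\ell\otimes P^{|\mathrm{pool}|}\big)+(m-\ell)I.
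$$

The first claim follows from (DV).

Because the tuples are uniform, induction shows that $\mathcal L$ is invariant under permutations of the pool. A discard therefore leaves $\mathbb E\Phi(S)$ unchanged. By the chain rule, it lowers the divergence by $\mathbb E\,\mathrm{KL}(\pi\|P)$.

Let $\varphi=\mathbb E[\hat\varphi\mid W]$. By the same invariance, appending changes $\mathbb E\Phi(S)$ from $\mathbb E\varphi(Z)$ to $\mathbb E\varphi(\hat Z)$. By the chain rule and convexity, it changes the divergence by at most

$$
\mathbb E\,\mathrm{KL}(\hat\pi\|Q)-\mathbb E\,\mathrm{KL}(\pi\|P).
$$

Under either rule this is at most $\log(\kappa M)$, so all divergences stay finite.

It remains to replace $\varphi$ by $\hat\varphi$. We have $\mathbb E\varphi(Z)=\mathbb E\hat\varphi(Z)$. At each candidate, $\hat\varphi-\varphi$ has mean square at most $B^2/(4N)$. Hence $\mathbb E|(\hat\varphi-\varphi)(\hat Z)|\le\frac B2\sqrt{M/N}$. Averaging the two outcomes of the coin proves the second claim. ∎

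### B.4. Proof of Lemma B.2

Note that $c_p=1/(\alpha\kappa^{\alpha-1})$ and $\alpha-1=\alpha p$. The function

$$
\tau\mapsto\tau\log\tau-c_p\,\frac{\tau^\alpha-1}{\alpha-1}
$$

is convex on $[0,\kappa]$ and vanishes at $1$. Every density $\tau$ with respect to $\nu$ takes values in $[0,\kappa]$. By Jensen's inequality,

$$
\mathbb E_\nu\,\tau\log\tau\ge c_p\,\frac{\mathbb E_\nu\tau^\alpha-1}{\alpha-1}.
$$

Young's inequality gives $\tau r^p/p\le\tau^\alpha/(\alpha-1)+r$. By the equality case of (DV), for each $x$,

$$
\log\mathbb E_\nu e^{c_pr^p/p}
=\max_\tau\mathbb E_\nu\big[c_p\tau r^p/p-\tau\log\tau\big]
\le c_p\Big(\mathbb E_\nu r+\frac{1-p}p\Big).
$$

Thus $\log(g/\nu)\ge c_p\big(r^p/p-\mathbb E_\nu r-(1-p)/p\big)$. Taking the expectation under $P$ proves the lemma. ∎

## C. Proofs for Section 4

### C.1. Proof of Corollary 4.1

Fix $\lambda'>\lambda$. We show that either property at $\lambda$ implies the other at $\lambda'$. The bounds of Theorems 2.1 and 3.2 are affine in sMLR, so the argument also applies on average over a prior.

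**Testable implies learnable.** By (2), the fit $\Phi=cs\,\mathbf 1\{\text{accept}\}$ has $-\mathrm{sMLR}\ge c^2s-\log2$.

For fixed design, let $p=(\lambda/\lambda')^2$. Multiplying the data by $\sqrt p$ gives an observation from $N(\lambda\theta,pI)$. The second bound in (4) estimates $\lambda\theta$ with risk at most $\lambda^2s-2(1-p)c^2s+O(1)$. Dividing this estimator by $\lambda$ gives the claim.

For random design, choose $p<1$ and $\lambda''$ with $\lambda/p<\lambda''<\lambda'$. Apply Theorem 3.2 with $m=\lceil\lambda s\rceil$ and $n=\lceil\lambda''s\rceil$, and use the remaining $v=\Theta(s)$ examples for the Bayes predictor. Any unlabeled inputs used by the test are treated as its seed. The binomial tail and $(\log H)/v$ tend to zero, so the expected gain is at least $c_pc^2/\lambda-o(1)$.

**Learnable implies testable.** For fixed design, let $a=\lambda/\lambda'$ and $a'=\sqrt{1-a^2}$. From the data $Y$, form $Y_1=aY+a'\zeta$ and $Y_2=a'Y-a\zeta$ with the same $\zeta$. These are independent observations at strengths $\lambda$ and $a'\lambda'$.

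Let $e$ be the unit vector in the direction of $\hat\theta(Y_1)$, chosen arbitrarily if $\hat\theta=0$. We have

$$
\|\theta\|^2-\|\hat\theta-\theta\|^2\le\langle e,\theta\rangle_+^2\le s.
$$

Hence $\langle e,\theta\rangle\ge\sqrt{cs/2}$ with probability at least $c/2$. Accept when $\langle e,Y_2\rangle\ge a'\lambda'\sqrt{cs/2}$. The power is at least $c/4$, and the level is at most $\exp(-a'^2\lambda'^2cs/4)$.

For random design, train $\hat g$ on $\lceil\lambda s\rceil$ examples. Let $U$ be the average of $\log(\hat g/\nu)$ over the other $v=\Theta(s)$ examples, and accept when $U\ge c/2$. Since $U\le\log\kappa$ and $\mathbb EU\ge c$, the power is at least $c/(2\log\kappa)$. Under random labels $\mathbb Ee^{vU}=1$, so the level is at most $e^{-cv/2}$. ∎

### C.2. Proof of Proposition 4.2

In both parts, $X$ is uniform on $D$ points and $Y=f(X)$ for a uniformly random binary function $f$. We bound the gain on average over $f$, using

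$$
\mathrm{gain}(g)\le\mathbb E[2g(Y|X)-1].
$$

If a procedure sees $f$ only through $n$ labeled examples, the right side has mean at most $n/D$.

**(a)** Take $D=m^3$. Let $\Phi=m\log2$ when the $m$ inputs are distinct and all labels agree with $f$, and $\Phi=0$ otherwise. Then $\mathbb E_{\mathbf P}\Phi\ge(m-\frac12)\log2$ and $\mathbb E_{\mathbf Q}e^\Phi\le2$, so $R\le2$.

Consider the run in which every call is answered by $0$. Each of its queries with distinct inputs contains at least $m-n$ inputs whose labels were not observed. The true answer to such a query is nonzero with probability at most $2^{n-m}$.

The real run therefore differs from this run with probability at most $T2^{n-m}$. Since $2g-1\in[-1,1]$, the bound follows.

**(b)** Take $D=m^2/32$. Let $\Phi=m$ when equal inputs carry equal labels, and $\Phi=0$ otherwise. This fit does not depend on $f$, and $\mathbb E_{\mathbf P}\Phi=m$.

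The first half of a dataset contains at most $4$ colliding pairs on average. So it has at least $m/4$ distinct inputs, except with probability at most $16/m$. When it does, each randomly labeled example of the second half independently contradicts it with probability at least $4/m$. Hence

$$
\mathbb E_{\mathbf Q}\Phi\le m\,(16/m+e^{-2})\le m/2 .
$$

The average gain is at most $n/D=32n/m^2$. ∎
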